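# An Entropy Law for Online Bookmaking in Arbitrary Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online bookmaking*, a bookmaker revises its odds over $T$ rounds of bets and seeks the smallest margin that rules out a loss. The problem has been solved for a single question with $K$ exclusive answers. We treat markets that offer an arbitrary family of logically related questions about one outcome, which may range over an infinite set. For every market of yes/no questions, the optimal regret is governed by $\inf_\varepsilon\{\varepsilon T+\sqrt{2T\Lambda(\varepsilon)}\}$. Here $\Lambda(\varepsilon)$ is the largest net information obtainable in a game of twenty questions with a fee per question. The formula holds up to a universal factor at every horizon. Its leading constant is exact whenever its value is large compared with $\sqrt T$ and small compared with $T$. It follows that, whenever the regret is sublinear, its square divided by $T\ln T$ converges to an integer, the Shelah rank of the market. In the same regime, the formula also gives the optimal markup for questions with any number of answers, and the leading term of the minimax pseudo-regret of two-armed adversarial contextual bandits for every policy class.

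## 1 Introduction

A bookmaker covering a tournament takes bets on many questions at once: who wins each match, who reaches the final, and whether a score exceeds a given line. One outcome settles all of them, and their answers constrain one another. We ask how large a margin such a market needs, and which feature of its logical structure determines that margin.

Bhatt, Ordentlich and Sabag (2025) posed the problem for a single question. In each of $T$ rounds the bookmaker posts a probability vector $r_t$ on the answers, and a gambler stakes one unit. A stake on the correct answer $y$ is multiplied by $1/(\Gamma r_t(y))$, where $\Gamma$ is the *overround*. If the minimax total payout at $\Gamma=1$ is $T+R_T$, then the smallest safe overround is $1+R_T/T$. The quantity $R_T$ is the *regret*.

Bhatt et al. proved that $R_T=\sqrt T$ for two answers. Tal and Sabag (2025) solved the game for $K$ answers and showed that $R_T/\sqrt T$ tends to the largest root of the $K$-th Hermite polynomial, which is about $2\sqrt K$. Their solution can be applied to a whole market by pricing every joint outcome. For $n$ unrelated matches this costs about $2\sqrt{2^nT}$, and for infinitely many outcomes it gives no bound.

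Related questions are the subject of combinatorial market making (Hanson, 2003; Abernethy et al., 2013; Moshrefi et al., 2026). There the price moves during each trade, and Hanson's rule has a worst-case loss proportional to the logarithm of the number of outcomes. A bookmaker must instead honor one price for the whole stake.

In online classification, the Littlestone dimension $d$ determines the regret $\Theta(\sqrt{dT})$ of every class, for $T\ge d$ (Littlestone, 1988; Ben-David et al., 2009; Alon et al., 2021; Ashkezari and Ben-David, 2026). For bandits, the optimal order is known for worst-case expert advice (Auer et al., 2002; Chase et al., 2025), and Daniely and Helbertal (2013) give bounds for infinite classes. These results leave at least a constant factor undetermined. We obtain the leading constant separately for each market, and it is not a function of the Littlestone dimension.

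**Contributions**

- We introduce the *discounted entropy* of a market and prove that it determines the optimal regret of every yes/no market. The formula is within a universal factor at all horizons and is asymptotically exact between the orders $\sqrt T$ and $T$.
- We classify the growth of the regret. Large finite markets obey one law that depends only on the number of outcomes. An infinite market has regret either exactly $T$ or asymptotic to $\sqrt{\rho T\ln T}$ for an integer $\rho$.
- For questions with any number of answers, we find the optimal markup per answer. If questions with up to $K$ answers must share one overround, the regret grows by a factor of at most $\sqrt{K-1}$ asymptotically, and this factor is attained.
- We show that half of the same formula is the leading term of the minimax pseudo-regret of two-armed contextual bandits against adaptive adversaries.

**Paper Structure.** Section 2 defines markets and the games played on them. Section 3 states the results and the bookmaker's algorithm. Section 4 proves the two main theorems, and Section 5 concludes. The appendices contain the remaining proofs.

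## 2 Problem Setting

### 2.1 Preliminaries

**Notation.** We write $h(u)=-u\ln u-(1-u)\ln(1-u)$, and $\mathrm{Ent}(\mu)$ for the entropy of $\mu$ in nats. Hoeffding's lemma states that $\ln\mathbb Ee^X\le\mathbb EX+\ell^2/8$ when $X$ lies in an interval of length $\ell$.

**Definition 1 (Market).** A *market* $\mathcal M=(\Omega,\mathcal X)$ consists of a set $\Omega$ of outcomes and a nonempty family $\mathcal X$ of questions. A *question* $x$ maps $\Omega$ onto a finite set $\mathcal Y_x$ of at least two answers. Outcomes that agree on all questions are identified. For $V\subseteq\Omega$, put
$$V_{x,y}=\{\omega\in V:x(\omega)=y\}.$$
The sets $\Omega_{x,y}$ are called *events*.

A *yes/no market* has $\mathcal Y_x=\{0,1\}$ for all $x$. Every market $\mathcal M$ has an associated yes/no market $\mathcal M^\flat$. Its questions are "is $x(\omega)\in S$?" for $x\in\mathcal X$ and $\emptyset\ne S\subsetneq\mathcal Y_x$. The quantities below are always computed in $\mathcal M^\flat$.

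A *question tree on $V$* is a finite binary tree with a yes/no question at each internal node and one outgoing edge for each answer. The *cell* of a node consists of the outcomes in $V$ that agree with the path to it. All cells must be nonempty. We write $|\ell|$ for the depth of a leaf $\ell$.

A tree can be *pruned* to any nonempty set of its leaves by deleting the other branches and contracting nodes with one child. Pruning never increases a depth or shrinks a leaf cell.

**Definition 2 (Discounted Entropy).** For $0<\varepsilon\le1$, let $Z_\varepsilon(\emptyset)=0$ and
$$Z_\varepsilon(V)=\sup_{\text{trees on }V}\ \sum_{\text{leaves }\ell}(1+\varepsilon)^{-|\ell|},\qquad \Lambda(\varepsilon)=\ln Z_\varepsilon(\Omega).\tag{1}$$

By the Gibbs variational principle, $\Lambda(\varepsilon)$ is the supremum of $\mathrm{Ent}(\mu)-\ln(1+\varepsilon)\,\mathbb E_\mu|\ell|$ over trees and distributions $\mu$ on their leaves. It is the information gained by questioning, less a fee for each question. For nonempty $V$ we have $1\le Z_\varepsilon(V)\le|V|$, and Kraft's equality gives $\Lambda(1)=0$. A related weighting of leaves by depth defines the randomized Littlestone dimension (Filmus et al., 2023).

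**Definition 3 (Rank).** Let $m\ge2$. Every nonempty $V$ has $\mathrm{rk}_m(V)\ge0$. We have $\mathrm{rk}_m(V)\ge j+1$ if some tree on $V$ has $m$ leaves, all with cells of $\mathrm{rk}_m\ge j$. The *Littlestone dimension* and the *Shelah rank* are
$$d=\mathrm{rk}_2(\Omega),\qquad \rho=\min_m\mathrm{rk}_m(\Omega).$$
The latter is a finitary form of the $\omega$-rank of Shelah (1990).

**Example.** One of infinitely many runners wins, and each question asks whether a given runner wins. Every tree eliminates runners one at a time. Thus $d=\rho=1$ and $Z_\varepsilon(\Omega)=\sum_{i\ge1}(1+\varepsilon)^{-i}=1/\varepsilon$.

### 2.2 Problem Formulation

In round $t$, the bookmaker uses the past bets to choose a positive probability vector $r_t(\cdot\mid x)$ on $\mathcal Y_x$ for every question $x$. The gambler then chooses a finitely supported probability distribution $q_t$ on pairs $(x,y)$. The optimal loss and regret are
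$$L_T^\star=\inf_{\text{bookmaker}}\ \sup_{q_1,\dots,q_T}\ \sup_{\omega\in\Omega}\ \sum_{t=1}^T\sum_x\frac{q_t(x,x(\omega))}{r_t(x(\omega)\mid x)},\qquad R_T=L_T^\star-T.\tag{2}$$
A market with one question gives the game of Tal and Sabag.

In (2), all questions carry the same overround. Tal and Sabag note that real overrounds increase with the number of answers, so we also consider a margin charged per answer. Call a *markup* $s$ safe if the bookmaker can keep its total payout at most $T$ while posting positive prices with
$$\sum_y\pi_t(y\mid x)\le1+s|\mathcal Y_x|,$$
where a winning unit stake returns $1/\pi_t(y\mid x)$. Let $s_T$ be the infimum of the safe markups. In a yes/no market, $s_T=R_T/(2T)$.

### 2.3 Contextual Bandits

A yes/no market is also a class of two-armed policies: in context $x$, policy $\omega$ plays arm $x(\omega)$. In each round, an adversary that knows the past actions chooses a context $x_t$ and rewards $g_t\in[0,1]^2$. The learner sees $x_t$, draws an arm $a_t$, and observes only $g_t(a_t)$. The minimax pseudo-regret is
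$$\bar R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{\omega\in\Omega}\ \mathbb E\sum_{t=1}^T\big(g_t(x_t(\omega))-g_t(a_t)\big).$$
Every two-armed policy class arises in this way, since contexts on which all policies agree can be discarded.

## 3 Main Results

Define
$$\mathcal C_T=\inf_{0<\varepsilon\le1}\Big\{\varepsilon T+\sqrt{2T\Lambda(\varepsilon)}\Big\}.\tag{3}$$
Throughout, $o(1)$ denotes a quantity that tends to zero as
$$\mathcal C_T/\sqrt T\to\infty\quad\text{and}\quad\mathcal C_T/T\to0,\tag{4}$$
**uniformly over markets and horizons**. In particular, the market may change with $T$.

> **Theorem A (The Entropy Law).** There is a universal constant $c_0>0$ such that every yes/no market and every horizon satisfy
> $$c_0\,\mathcal C_T\le R_T\le\mathcal C_T.$$
> Moreover, $R_T=(1-o(1))\,\mathcal C_T$.

Lemma 2 below restates the law in terms of the optimal margin $R_T/T$. To leading order, this margin is the solution $\alpha$ of $T\alpha^2=2\Lambda(\alpha)$. Some special cases follow.

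- **Unrelated matches.** For $n$ matches, $Z_\varepsilon=(2/(1+\varepsilon))^n$. Hence $R_T\sim\sqrt{2nT\ln2}$ when $1\ll n\ll T$.
- **Over/under bets.** For a score in $\{1,\dots,N\}$, binary search gives $\Lambda(\varepsilon)=(1-O(\varepsilon))\ln N$. Hence $R_T\sim\sqrt{2T\ln N}$ when $1\ll\ln N\ll T$.
- **A race.** With $N$ runners and one yes/no question per runner, $Z_\varepsilon=\Theta(\min\{N,1/\varepsilon\})$. Hence $R_T\sim\sqrt{2T\ln\min\{N,\sqrt T\}}$ as $N,T\to\infty$.
- **Qualification.** If $k$ of infinitely many entrants qualify, then $d=\rho=k$, and Lemma 3 gives $\Lambda(\varepsilon)=k\ln(1/\varepsilon)$. Hence $R_T\sim\sqrt{kT\ln(T/k)}$ when $k\ll T$.

The first condition in (4) is necessary. A single match has $R_T=\sqrt T$, whereas $\mathcal C_T\sim\sqrt{2T\ln2}$.

> **Theorem B (The Growth of the Regret).** Every yes/no market falls under exactly one of the following cases.
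> 1. There are $N<\infty$ outcomes. Then $\sqrt T\le R_T\le\sqrt{2T\ln N}$ for all $T$, and
> $$\liminf_{T\to\infty}R_T/\sqrt T\ge(1-\delta_N)\sqrt{2\ln N},$$
> where $\delta_N$ depends only on $N$ and tends to zero.
> 2. There are infinitely many outcomes and $d<\infty$. Then
> $$\lim_{T\to\infty}\frac{R_T^2}{T\ln T}=\rho\in\{1,\dots,d\}.$$
> 3. $d=\infty$. Then $R_T=T$ for all $T$.

Thus the odds can approach fairness exactly when the Littlestone dimension is finite. For an infinite market, the speed of approach is set by the Shelah rank.

### 3.1 The Bookmaking Strategy and Questions with Many Answers

The bookmaker stores a finitely supported nonnegative weight $w$ on subsets of $\Omega$. Let $w_{x,y}$ be the weight obtained by moving the mass of each $V$ to $V_{x,y}$. Define
$$\Psi(w)=\sum_Vw(V)Z_\varepsilon(V).$$

**Algorithm 1: Discounted-Entropy Bookmaking**

*Input:* $c>0$, and $\varepsilon$ with $\Lambda(\varepsilon)<\infty$.
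*Initialization:* $w$ is a unit mass on the set $\Omega$.
For $t=1,\dots,T$:

1. Set $p_t(y\mid x)=\Psi(w_{x,y})/\Psi(w)$.
2. Post $r_t(y\mid x)\propto 1/\ln\big(1+c/p_t(y\mid x)\big)$.
3. Observe $q_t$ and set $\displaystyle w\leftarrow w+c\sum_{x,y}\frac{q_t(x,y)}{p_t(y\mid x)}\,w_{x,y}$.

This algorithm gives the upper bound in Theorem A. Weighted families of version spaces go back to Auer and Long (1999). Here they are evaluated by $Z_\varepsilon$, which is superadditive up to a factor $1+\varepsilon$ and can be finite on infinite sets.

> **Theorem C (Any Number of Answers).** Let $\mathcal M$ be any market.
> 1. If $\mathcal M$ includes the questions of $\mathcal M^\flat$, then $s_T=(1+o(1))\,\mathcal C_T/(2T)$. No bound on the number of answers is needed.
> 2. Fix $K$, and suppose that every question has at most $K$ answers. Then
> $$(1-o(1))\,\mathcal C_T\le R_T\le(1+o(1))\sqrt{K-1}\;\mathcal C_T,$$
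> and neither constant can be improved. For a fixed market, $R_T$ has order $\sqrt T$, $\sqrt{T\ln T}$ or $T$, according to the case of Theorem B that contains $\mathcal M^\flat$.

**Remark (Computation).** For finite $\Omega$, one may replace $Z_\varepsilon(V)$ by $|V|$. The algorithm then keeps one weight per outcome and has regret at most $\sqrt{2T\ln N}$ on yes/no questions. We make no efficiency claim for general markets.

### 3.2 Contextual Bandits

> **Theorem D (The Minimax Pseudo-Regret).** For every two-armed policy class,
> $$\bar R_T=\big(\tfrac12+o(1)\big)\,\mathcal C_T.$$
> In particular, an infinite class of finite Littlestone dimension has $\bar R_T\sim\frac12\sqrt{\rho T\ln T}$.

## 4 Proofs and Key Ideas

Section 4.1 shows that $\Lambda$ varies slowly, and Section 4.2 analyzes the algorithm. For the lower bound, the gambler acts as an insider who knows the outcome and discloses it gradually. Section 4.3 decides what to disclose, and Section 4.4 converts disclosure into profit.

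### 4.1 The Discounted Entropy

**Lemma 1.** In a yes/no market, the following hold.

1. $Z_\varepsilon(V_{x,0})+Z_\varepsilon(V_{x,1})\le(1+\varepsilon)Z_\varepsilon(V)$.
2. If $V$ is finite and nonempty, some tree attains (1). Choose one outcome from each of its leaf cells and give it mass $(1+\varepsilon)^{-|\ell|}/Z_\varepsilon(V)$. Under this distribution $\mu$, every child has at most a fraction $1/(1+\varepsilon)$ of its parent's mass. Also,
$$Z_\varepsilon(S)\ge\mu(S)Z_\varepsilon(V)\quad\text{for all }S\subseteq V.\tag{5}$$
3. On $(0,1)$, the function $\Lambda(\varepsilon)$ is nonincreasing and $\Lambda(\varepsilon)/\ln(1/\varepsilon)$ is nondecreasing.

*Proof.* Part 1 is immediate if one side of the split is empty. Otherwise, join a tree on each side under a root labelled $x$.

For part 2, a tree on $V$ has at most $|V|$ leaves. Hence only finitely many lists of depths occur, and the supremum is attained. Suppose the two subtrees at a node of an optimal tree have values $z_0$ and $z_1$, with depths measured from their own roots. Replacing the node by either subtree leaves a question tree. Optimality therefore gives $z_y\le(z_0+z_1)/(1+\varepsilon)$. For (5), prune to the leaves whose chosen outcomes lie in $S$.

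For part 3, the first claim is clear. Since $Z_\varepsilon(\Omega)$ is a supremum over finite subsets, we may assume that $\Omega$ is finite. Then $\Lambda$ is a maximum of finitely many smooth functions. Almost everywhere, $\Lambda'=-D/(1+\varepsilon)$, where $D=\mathbb E_\mu|\ell|$ in an optimal tree. Part 2 and the chain rule for entropy give
$$\Lambda+D\ln(1+\varepsilon)=\mathrm{Ent}(\mu)\ge D\,h\Big(\frac\varepsilon{1+\varepsilon}\Big)=D\ln(1+\varepsilon)+\frac{D\varepsilon}{1+\varepsilon}\ln\frac1\varepsilon.$$
Thus $\Lambda+\varepsilon\ln(1/\varepsilon)\Lambda'\ge0$, which says that $\Lambda/\ln(1/\varepsilon)$ has a nonnegative derivative. ∎

**Lemma 2 (The Critical Scale).** Put $\alpha=\mathcal C_T/T$, $\varepsilon_-=\alpha/\ln(1/\alpha)$ and $\varepsilon_+=\alpha\ln(1/\alpha)$. Then
$$\Lambda(\varepsilon_\pm)=(1+o(1))\,\alpha^2T/2.$$

*Proof.* Using $\varepsilon_-$ in (3) gives $\sqrt{2T\Lambda(\varepsilon_-)}\ge(\alpha-\varepsilon_-)T$. For small $\alpha$ we have $\varepsilon_+>\alpha$, so the infimum in (3) can be restricted to $\varepsilon<\varepsilon_+$. This gives $\sqrt{2T\Lambda(\varepsilon_+)}\le\alpha T$. Finally, Lemma 1 yields
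$$\Lambda(\varepsilon_+)\le\Lambda(\varepsilon_-)\le\frac{\ln(1/\varepsilon_-)}{\ln(1/\varepsilon_+)}\Lambda(\varepsilon_+),$$
and the fraction tends to one as $\alpha\to0$. ∎

**Lemma 3.** If $d<\infty$, then $\rho\ln(1/\varepsilon)\le\Lambda(\varepsilon)\le d\ln(1/\varepsilon)$, and $\Lambda(\varepsilon)/\ln(1/\varepsilon)\to\rho$ as $\varepsilon\to0$.

The limit is a discounted form of a theorem of Bhaskar (2021), which identifies the growth exponent of the number of leaves with Shelah's rank. Appendix A gives a direct proof.

### 4.2 The Bookmaker's Potential

The answers to any question $x$ can be separated by repeated halving, using questions of $\mathcal M^\flat$. Lemma 1 therefore gives
$$\sum_yp_t(y\mid x)\le(1+\varepsilon)^{\lceil\log_2|\mathcal Y_x|\rceil}.\tag{6}$$

**Lemma 4.** In any market, Algorithm 1 ensures that every $\omega$ satisfies
$$\sum_{t,x}q_t(x,x(\omega))\ln\Big(1+\frac c{p_t(x(\omega)\mid x)}\Big)\le\Lambda(\varepsilon)+T\ln(1+c).\tag{7}$$
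Suppose also that all questions have at most $K$ answers. Put $\sigma=(1+\varepsilon)^{\lceil\log_2K\rceil}$ and $c=\sigma(e^{K\eta}-1)/K$, where $\eta>0$. Then
$$L_T^\star\le\frac{\Lambda(\varepsilon)+T\ln(1+c)}\eta.\tag{8}$$

*Proof.* Each update multiplies $\Psi(w)$ by exactly $1+c$. Let
$$f(\omega)=\sum_{V\ni\omega}w(V).$$
Initially $f=1$. At all times $f(\omega)\le\Psi(w)$, because $Z_\varepsilon\ge1$ on nonempty sets. The update multiplies $f(\omega)$ by
$$\sum_{x,y}q_t(x,y)\Big(1+\frac{c\,\mathbb 1\{x(\omega)=y\}}{p_t(y\mid x)}\Big).$$
Taking logarithms and applying Jensen's inequality proves (7).

The function
$$\varphi(p)=\frac\eta{\ln(1+c/p)}=\frac\eta c\int_0^1p^s(p+c)^{1-s}\,ds$$
is increasing and concave, with $\varphi(0)=0$. By (6), $\sum_y\varphi(p_t(y\mid x))\le K\varphi(\sigma/K)=1$. The normalized odds thus satisfy $r_t\ge\varphi(p_t)$, that is, $\eta/r_t\le\ln(1+c/p_t)$. Now (8) follows from (7). ∎

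### 4.3 Stars and the Insider's Plan

To use a fixed horizon fully, the insider must disclose information at a steady rate. Following a question tree does not achieve this, because one rare answer may disclose almost everything. The next lemma shows that, when no question is balanced, the market contains many disjoint rare possibilities. These can be narrowed down gradually.

Call disjoint nonempty sets $V_1,\dots,V_m$ a *star* if there are events $A_i$ with $A_i\cap(V_1\cup\dots\cup V_m)=V_i$. The proof below isolates a star by random subsampling, as in the unique coverage argument of Demaine et al. (2008).

**Lemma 5 (Balanced Question or Star).** For every $\kappa\in(0,1)$ there is $\gamma\in(0,1/4]$ with the following property. In any yes/no market, a finite set $V$ with $Z_\varepsilon(V)\ge2$ contains a star with a probability vector $\theta$ such that
$$Z_\varepsilon(V_i)\ge\theta_i^{1+\kappa}Z_\varepsilon(V)\quad\text{for all }i,\tag{9}$$
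and one of the following holds:

- (a) $m=2$ and $\gamma\le\theta_1\le1-\gamma$;
- (b) $2\le m\le2/\varepsilon$ and $\theta$ is uniform.

*Proof.* Let $\gamma=2^{-l_0}$, where $l_0\ge2$ will depend only on $\kappa$. Take the tree and the distribution $\mu$ from Lemma 1. If some event has mass in $[\gamma,1-\gamma]$, then (5) gives (a).

Otherwise, every question has a *rare* answer, of mass less than $\gamma$. Follow the other answers from the root for $\lceil1/\varepsilon\rceil$ steps, or until reaching a leaf. The final node has mass at most
$$\max\{(1+\varepsilon)^{-1/\varepsilon},\,1/Z_\varepsilon(V)\}\le1/2.$$
Hence at most $2/\varepsilon$ rare events $A_i$ cover mass at least $1/2$.

Order these events greedily, each time choosing the one that adds the most new mass. The added masses are nonincreasing. For $l\ge l_0$, group the events whose added mass lies in $(2^{-l-1},2^{-l}]$. Since $\sum_{l\ge2}l^{-2}<1$, some group $I$ adds a set $B$ with $\mu(B)\ge1/(2l^2)$. We have $|I|\le2^{l+1}$. By the greedy rule, $\mu(A_i\cap B)\le2^{-l}$ for every $i\in I$.

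Choose $j$ uniformly from $\{1,\dots,l+2\}$, and retain each $i\in I$ independently with probability $2^{-j}$. Consider a point of $B$ that lies in $n$ events of the group. For some $j$ we have $n2^{-j}\in[1/4,1/2]$. Given this $j$, the point lies in exactly one retained event with probability at least $n2^{-j}(1-n2^{-j})\ge1/8$. Therefore, for some choice of retained events, the points of $B$ covered exactly once have mass at least
$$\frac1{16l^2(l+2)}\ge\frac1{32l^3}=:\beta.$$

For each retained $i$, let $V_i$ consist of these points that lie in $V\cap A_i$. Discard the sets of mass less than $\beta2^{-l-2}$, losing mass at most $\beta/2$. The remaining sets form a star with $m\ge\beta2^{l-1}$ members. If $l_0$ is large enough, then $m\ge2$ and
$$\mu(V_i)\ge\beta2^{-l-2}\ge(\beta2^{l-1})^{-1-\kappa}\ge m^{-1-\kappa}.$$
Now (5) gives (b). ∎

For $0\le v\le b\le1$ with $b>0$, define $J_b(v)=h(v)-(v/b)h(b)$. This is the information disclosed when the probability of an event moves, as a martingale, from $v$ to either $0$ or $b$. It vanishes at both endpoints, and $-1/v-1/(b-v)\le J_b''(v)\le-1/b$. Consequently,
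$$\frac{v(b-v)}{2b}\le J_b(v)\le b\,h(v/b).\tag{10}$$

**Lemma 6 (The Plan).** Let $\kappa$ and $\gamma$ be as in Lemma 5, and suppose that $\Lambda(\varepsilon)<\infty$. There is an almost surely finite random sequence of *moves*, ending in an outcome $\omega$, together with a nonnegative adapted process $F$ starting at zero. The results of the earlier moves determine an event $A$ and numbers $u,b$ for the next move. Its result is $U\in\{0,b\}$, with conditional mean $u$. The following hold.

1. Given the results up to and including $U$, the probability of $\omega\in A$ is $U$.
2. $\varepsilon/2\le b\le1$ and $\gamma\le u/b\le1-\gamma$. In particular, $J_b(u)\ge\gamma b/4$.
3. The increment $\Delta F$ has conditional mean $J_b(u)$, and $|\Delta F|\le b/\gamma$.
4. At the end, $F>(\Lambda(\varepsilon)-2)/(1+\kappa)$.

*Proof.* Start with a finite $V$ such that $Z_\varepsilon(V)\ge Z_\varepsilon(\Omega)/2$. While $Z_\varepsilon(V)\ge2$, take the star of Lemma 5, select a winner $i$ by the moves below, and replace $V$ by $V_i$. The set shrinks strictly each time. At the end, take a fixed $\omega\in V$.

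A star of type (a) takes one move, with $A=A_1$, $u=\theta_1$ and $b=1$.

For a star of type (b), give every member weight 1. While at least two members survive, choose one of weight 1, first halving all weights if they all equal 2. Let $i$ be the chosen member and $n$ the total weight, so that $2\le n\le2m-1$. Make a move with
$$A=A_i,\qquad u=1/n,\qquad b=2/(n+1).$$
If $U=b$, double the weight of $i$. If $U=0$, eliminate $i$. Elimination has probability at least $1/4$, so almost surely a single winner remains.

In both cases the normalized weights form a martingale starting at $\theta$. They are therefore the conditional probabilities of winning. Since $\omega$ lies in the winning set, the star property gives part 1. Part 2 follows from the values of $u$ and $b$ and from (10).

Let $F$ be the sum of $\ln(1/\theta_{\text{winner}})$ over the completed stars, plus the relative entropy of the current normalized weights with respect to $\theta$. A move preserves the proportions among the members other than $i$. The chain rule thus gives $\mathbb E\Delta F=J_b(u)$.

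In case (a), $|\Delta F|\le\ln(1/\gamma)\le b/\gamma$. In case (b), the entropy of the weights is $\ln n-\lambda\ln2$, where $\lambda$ is the share held by members of weight 2. A move changes each of $\ln n$ and $\lambda$ by at most $2/n$. Hence $|\Delta F|\le4/n\le b/\gamma$, proving part 3.

Finally, (9) gives $2>\frac12e^{\Lambda(\varepsilon)-(1+\kappa)F}$ at termination, which implies part 4. ∎

### 4.4 Converting Information into Profit

The insider secretly samples the whole plan, including $\omega$. During a move it sends signals that depend on the secret only through $U$, and afterwards it announces $U$. The *public history* consists of these signals and announcements. The announcements serve only the analysis.

Let $v$ be the conditional mean of $U$ given the public history. By Lemma 6, $v$ is also the conditional probability of $A$.

We use the splitting construction of Aumann and Maschler (1995), which De Meyer and Moussa Saley (2003) applied to insider trading. Prescribe signal probabilities $P(s)$ and values $v'(s)\in[0,b]$ with mean $v$. Send $s$ with probability
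$$P(s)\frac{v'(s)}v\quad\text{if }U=b,\qquad P(s)\frac{b-v'(s)}{b-v}\quad\text{if }U=0.\tag{11}$$
By Bayes' rule, the signal has law $P$ and changes $v$ to $v'(s)$.

The insider's *gain* is its payout at $\omega$ minus its stakes.

**Lemma 7 (One Move).** Given $\kappa$ and $\gamma$, there is $\xi\in(0,\gamma]$ such that the following holds whenever $0<\eta\le\xi^2b$. The insider can carry out a move in $\tau$ rounds, where $1\le\tau\le(\xi\eta)^{-2}$, so that against every bookmaker
$$\mathbb E[\text{gain}]\ge(1-\kappa)\Big(\frac{J_b(u)}\eta+\frac\eta2\,\mathbb E\tau\Big).\tag{12}$$
Expectations are conditional on the public history before the move.

*Proof.* The insider bets until $v$ leaves $[\xi b,(1-\xi)b]$ or $\lfloor(\xi\eta)^{-2}\rfloor$ rounds have passed. It then announces $U$. We take $\xi$ small, and all $O(\cdot)$ constants are universal.

Label $A$ by 1 and its complement by 0, and put $v_1=v$ and $v_0=1-v$. During betting, $v_y\ge\xi b$, so
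$$z_y:=\eta v_{1-y}/v_y\le\xi.$$
Any mean-zero step of size at most $2\eta$ stays in $[0,b]$ and changes each $v_y$ by a factor $1+O(\xi)$. By Taylor's theorem, it discloses information
$$\iota:=h(v)-\mathbb Eh(v')=(1+O(\xi))\frac{\operatorname{Var}(v')}{2v_0v_1}.\tag{13}$$

The signal is the bet itself. The insider puts its whole stake on $y$ with probability $v_y$, and this raises $v_y$ to $v_y(1+z_y)$. The step has mean zero and variance $\eta^2v_0v_1$, so $\iota=(1+O(\xi))\eta^2/2$.

The odds $r$ are determined by the public history. By Cauchy–Schwarz, the expected payout is
$$\sum_y\frac{v_y^2(1+z_y)}{r(y)}\ge\Big(\sum_yv_y\sqrt{1+z_y}\Big)^2\ge1+(1-\xi)\eta.$$
Here we used $\sqrt{1+z}\ge1+(1-\xi)z/2$ for $0\le z\le\xi$, and $\sum_yv_yz_y=\eta$. Thus every round satisfies
$$\iota\ge\frac{\xi b\eta^2}4,\qquad\mathbb E[\text{gain}]\ge(1-O(\xi))\Big(\frac\iota\eta+\frac\eta2\Big).\tag{14}$$
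The rest of the proof uses only (14).

Let $v_{\rm end}$ be the value of $v$ when betting stops. Optional stopping and (10) give
$$\mathbb E\sum\iota=J_b(u)-\mathbb EJ_b(v_{\rm end})\le b.$$
Hence $\mathbb E\tau\le4/(\xi\eta^2)$, and the time limit is reached with probability at most $8\xi$. Applying (10) again,
$$\mathbb EJ_b(v_{\rm end})\le b\,(h(\xi)+8\xi)\le\frac4\gamma(h(\xi)+8\xi)\,J_b(u).$$
Summing (14) and choosing $\xi$ small enough proves (12). ∎

**Proposition 8.** For every $\delta>0$ there is $M$ such that, in every yes/no market,
$$M\le\Lambda(\varepsilon)\le\varepsilon^2T/M\quad\Longrightarrow\quad R_T\ge(1-\delta)\sqrt{2T\Lambda(\varepsilon)}.$$

*Proof.* Choose $\kappa$ small, then $\gamma$ and $\xi$ as above, and finally $M$ large. Put $\Phi=(\Lambda(\varepsilon)-2)/(1+\kappa)$.

Before a move, let $H$ be the number of remaining rounds and let $\phi=\Phi-F$. While $\phi\ge\kappa^2\Phi$ and $H\ge\kappa^2T$, the plan has not ended, by Lemma 6. The insider then carries out the next move with
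$$\eta=\sqrt{2\phi/H}.$$
Lemma 7 applies because $\eta\le\kappa^{-1}\varepsilon\sqrt{2/M}\le\xi^2\varepsilon/2\le\xi^2b$. Once either condition fails, the insider bets on correct answers for the remaining rounds, with nonnegative gain.

Consider $G(\phi,H)=\sqrt{2\phi H}$. Its partial derivatives at the start of a move are $1/\eta$ and $\eta/2$. Put $\nu=1/(\xi^2\kappa^2\Phi)$. Then
$$|\Delta F|\le1/\gamma\le\nu\phi,\qquad \tau\le\frac H{2\xi^2\phi}\le\nu H.$$
For large $M$, the move therefore fits within the horizon, and both derivatives change by a factor $1+O(\nu)$ during it.

Lemma 6 gives $\mathbb E\Delta F=J_b(u)$ and $\mathbb E|\Delta F|\le4J_b(u)/\gamma^2$. By the mean value theorem, the expected decrease of $G$ is at most
$$\big(1+O(\nu/\gamma^2)\big)\Big(\frac{J_b(u)}\eta+\frac\eta2\,\mathbb E\tau\Big).$$
For large $M$, the first factor is at most $1+\kappa$. By (12), each move gains in expectation at least $(1-\kappa)/(1+\kappa)$ times the expected decrease of $G$.

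There are at most $T$ moves. Initially $G=\sqrt{2\Phi T}$. At the end $G\le\kappa\sqrt{2\Phi T}$, since $\phi\le\Phi$ and $H\le T$ always hold and one of the two conditions has failed. The expected total gain is thus at least
$$\frac{(1-\kappa)^2}{1+\kappa}\sqrt{2\Phi T}\ge(1-\delta)\sqrt{2T\Lambda(\varepsilon)}.$$
The supremum over bets and outcomes in (2) is at least $T$ plus this expectation. ∎

### 4.5 Proofs of Main Results

We use two elementary bounds for yes/no markets:
$$R_T\ge\sqrt T,\qquad R_T\ge\min\{d,T\}.\tag{15}$$
The first is the exact value for one binary question (Bhatt et al., 2025, Theorem 1). For the second, the gambler descends a complete question tree of depth $\min\{d,T\}$, always betting on an answer with $r_t\le1/2$. It then chooses an outcome in the final cell and bets on correct answers.

*Proof of Theorem A.* Take $K=2$ in Lemma 4. Then $1+c=\mathbb Ee^{2\eta X}$, where $X$ is Bernoulli with mean $(1+\varepsilon)/2$. Hoeffding's lemma and (8) give
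$$R_T\le\varepsilon T+\Lambda(\varepsilon)/\eta+\eta T/2.$$
Optimizing over $\eta$ and $\varepsilon$ proves $R_T\le\mathcal C_T$.

Under (4), Lemma 2 gives $\Lambda(\varepsilon_+)\to\infty$ and $\Lambda(\varepsilon_+)/(\varepsilon_+^2T)\to0$. Proposition 8 therefore yields
$$R_T\ge(1-o(1))\sqrt{2T\Lambda(\varepsilon_+)}=(1-o(1))\,\mathcal C_T.$$

In particular, for a universal $C\ge1$, we have $R_T\ge\mathcal C_T/2$ whenever $C\sqrt T\le\mathcal C_T\le T/C$. If $\mathcal C_T<C\sqrt T$, use the first bound in (15). If $\mathcal C_T>T/C$, take $\varepsilon=1/(2C)$ in (3). Lemma 3 then forces $d\ge T/(8C^2\ln(2C))$. The second bound in (15) finishes the proof, since $\mathcal C_T\le T$. ∎

*Proof of Theorem B.* Any $m$ distinct outcomes can be separated by a tree with $m$ leaves, and such a tree has depth less than $m$.

In case 1 this gives $\ln N-N\varepsilon\le\Lambda(\varepsilon)\le\ln N$. Hence $\mathcal C_T\le\sqrt{2T\ln N}$ and $\mathcal C_T/\sqrt T\to\sqrt{2\ln N}$. The claims follow from (15) and the uniformity in Theorem A.

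In case 2 it gives $\rho\ge1$. By Lemma 3, the choice $\varepsilon=T^{-1/2}$ shows that $\limsup\mathcal C_T/\sqrt{\rho T\ln T}\le1$. Conversely, if $\varepsilon\ge T^{-1/2}\ln T$, then $\varepsilon T\ge\sqrt T\ln T$. For smaller $\varepsilon$,
$$\Lambda(\varepsilon)\ge\Lambda(T^{-1/2}\ln T)\sim\tfrac\rho2\ln T.$$
Thus $\mathcal C_T\sim\sqrt{\rho T\ln T}$, and Theorem A applies.

Case 3 follows from (15) and $R_T\le\mathcal C_T\le T$. ∎

Theorems C and D are proved in Appendices B and C.

## 5 Conclusions

The optimal margin of a yes/no market is determined by the information that its questions can disclose. Algorithm 1 and a steadily disclosing insider meet at the same leading constant throughout the regime (4). The resulting law covers finite and infinite markets, and it carries over to two-armed contextual bandits.

Two questions remain open. When questions with up to $K$ answers share one overround, we do not identify the exact constant within the range of Theorem C. It would also be useful to know which structured markets admit an efficient version of Algorithm 1.

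**Appendix Structure.** Appendix A proves Lemma 3. Appendix B treats questions with many answers, and Appendix C treats contextual bandits.

## Appendix A. Proof of Lemma 3

At the root of a nontrivial tree on a set of Littlestone dimension at most $j$, one child has dimension at most $j-1$. Since
$$(\varepsilon^{-j}+\varepsilon^{-(j-1)})/(1+\varepsilon)=\varepsilon^{-j},$$
induction on the tree gives $Z_\varepsilon(\Omega)\le\varepsilon^{-d}$.

For $\varepsilon<1$, take $m=\lceil1/\varepsilon\rceil$. A tree with $m$ leaves has value at least $m(1+\varepsilon)^{-(m-1)}\ge1/(e\varepsilon)$. Nesting $\rho$ layers of such trees gives $Z_\varepsilon(\Omega)\ge(e\varepsilon)^{-\rho}$.

For the matching bound, fix $m$ and put $z_j=m(2m/\varepsilon)^j$. We claim that $\mathrm{rk}_m(V)\le j$ implies $Z_\varepsilon(V)\le z_j$. For $j=0$, every tree on $V$ has fewer than $m$ leaves.

For the inductive step, assume $\mathrm{rk}_m(V)=j\ge1$ and take a tree on $V$. Call a node *full* if its cell has $\mathrm{rk}_m=j$. There cannot be $m$ pairwise incomparable full nodes, since cutting the tree at them and pruning would give rank $j+1$. Hence there are fewer than $m$ full leaves, and fewer than $m$ full nodes at each depth. Every other leaf lies in the subtree of a non-full child of a full node. The tree therefore has value at most
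$$m+2(m-1)z_{j-1}\sum_{n\ge1}(1+\varepsilon)^{-n}\le\frac{2m}\varepsilon z_{j-1}=z_j.$$

Choosing $m$ with $\mathrm{rk}_m(\Omega)=\rho$ proves the limit. The bound $\Lambda(\varepsilon)\ge\rho\ln(1/\varepsilon)$ then follows from part 3 of Lemma 1. ∎

## Appendix B. Proof of Theorem C

**Part 1.** Restricting the gambler to the questions of $\mathcal M^\flat$ gives the lower bound, by Theorem A.

For the upper bound, run the updates of Algorithm 1 with $\varepsilon=\varepsilon_-$ and $c=\sqrt{2\Lambda(\varepsilon)/T}$. By Lemma 2, $c=(1+o(1))\alpha$. Post the prices
$$\pi_t(y\mid x)=(1+c^2/3)\big(p_t(y\mid x)+c/2\big).$$
Since $\ln(1+c/p)\ge c/(p+c/2)$, inequality (7) bounds the payout by
$$\frac{Tc^2/2+T\ln(1+c)}{c+c^3/3}\le T.$$
For a question with $k$ answers, the right side of (6) is at most $1+2k\varepsilon$. Its prices therefore sum to at most
$$(1+c^2/3)(1+2k\varepsilon+kc/2)=1+k\,(1+o(1))\,\alpha/2,$$
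uniformly in $k$.

**Part 2.** A bookmaker for $\mathcal M$ yields one for $\mathcal M^\flat$. It quotes $\sum_{y\in S}r_t(y\mid x)$ for the event $x(\omega)\in S$, and it divides a stake on this event among $y\in S$ in proportion to $r_t(y\mid x)$. The payouts agree. Thus $R_T(\mathcal M)\ge R_T(\mathcal M^\flat)$, which gives the lower bound.

For the upper bound, take $0<\eta\le1$ in Lemma 4. Since $\sigma\ge1$,
$$\ln(1+c)\le\sigma\ln\Big(1+\frac{e^{K\eta}-1}K\Big)=\sigma\Big(\eta+\frac{K-1}2\eta^2+O_K(\eta^3)\Big).$$
Consequently,
$$R_T\le\frac{\Lambda(\varepsilon)}\eta+\frac{(K-1)\eta T}2+O_K\big((\varepsilon+\eta^2)T\big).\tag{16}$$
Choose $\varepsilon=\varepsilon_-$ and $\eta=\alpha/\sqrt{K-1}$, and apply Lemma 2.

The three growth orders now follow from Theorem B. For the upper bound in its first case, take $\varepsilon=\eta=T^{-1/2}$ in (16). In its third case, uniform odds give $R_T\le(K-1)T$.

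**Sharpness.** Yes/no markets attain the lower constant. For the upper constant, take $N$ outcomes and all questions with at most $K$ answers, where $1\ll\ln N\ll T$. This market contains the over/under questions, so $\mathcal C_T\sim\sqrt{2T\ln N}$. Fix $\kappa\in(0,1/2)$ and put
$$\eta=\frac{1-\kappa}{1+\kappa}\sqrt{\frac{2\ln N}{(K-1)T}}.$$

Draw $\omega$ uniformly, and let $\mu$ be its posterior given the bets. As long as all atoms of $\mu$ are at most $\kappa/K$, greedy balancing gives a question whose $K$ answers have probabilities $v_y\ge(1-\kappa)/K$. With probability $\eta$, the insider bets on the correct answer. Otherwise it bets on an independent draw from $(v_y)$. By Cauchy–Schwarz, its expected gain is at least
$$\Big(\sum_yv_y\sqrt{1+\eta(1/v_y-1)}\Big)^2-1=(1+o(1))(K-1)\eta.$$
If an atom exceeds $\kappa/K$, freeze $\mu$ and let the insider bet on correct answers from then on.

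In an active round, each atom is multiplied by a factor $1+O(K\eta)$. This factor has mean one and variance at most $\eta^2(K-1)(1+\kappa)/(1-\kappa)$. Taylor's theorem gives, after $T$ rounds,
$$\mathbb E\sum_{\omega'}\mu(\omega')^{1+\kappa}\le N^{-\kappa}\exp\Big((1+o(1))\frac{\kappa(1+\kappa)^2}{2(1-\kappa)}(K-1)\eta^2T\Big)=N^{-\kappa^2+o(1)}.$$
Freezing makes this sum exceed $(\kappa/K)^{1+\kappa}$, so it has probability $o(1)$. Hence $R_T\ge(1-o(1))(K-1)\eta T$. Letting $\kappa\to0$ completes the proof. ∎

## Appendix C. Proof of Theorem D

**Lower bound.** We use rewards $\pm1$, which doubles the regret. The adversary samples the plan of Lemma 6 and uses $\omega$ as the comparator. Its strategy does not depend on the learner, so we may fix the learner's random seed.

During a move, the context is the question defining $A$. Label the arms so that the policies in $A$ play arm 1, and keep the notation $v_a,z_a$ from Lemma 7. For each arm $a$, prescribe a reward signal $g\in\{-1,1\}$ with mean $m_a=-z_a/2$ and posterior
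$$v_a'(g)=v_a+\frac{g\,\eta v_{1-a}}{1+gm_a}.$$
This step has mean zero, size at most $2\eta$, and variance $\eta^2v_{1-a}^2/(1-m_a^2)$. Generate the two rewards by (11), independently given $U$. Only the chosen arm and its reward enter the public history.

The comparator's expected reward is
$$\sum_a\mathbb E\big[g(a)\,v_a'(g(a))\big]=\sum_a(v_am_a+\eta v_{1-a})=\eta/2.$$
Playing arm $a$ therefore has expected regret $\eta/2+z_a/2$. By (13), it discloses $\iota=(1+O(\xi))\eta z_a/2$. Since $z_a\ge\eta\xi b$, both inequalities in (14) hold for either arm, with regret in place of gain.

Lemma 7 and Proposition 8 now apply unchanged, except that the adversary finishes by giving both arms equal rewards. Averaging over $\omega$, rescaling the rewards to $[0,1]$, and applying Lemma 2 gives $\bar R_T\ge(\frac12-o(1))\,\mathcal C_T$.

**Upper bound.** The learner maintains $w$ and $f$ as in Section 4.2, starting from a unit mass on $\Omega$. It uses an importance-weighted estimate with a baseline. Zimmert and Lattimore (2019) use a baseline in a similar way to reduce variance.

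Fix $0<\eta\le1/4$. In context $x$, let $r=(r_0,r_1)$ be proportional to $p_t(\cdot\mid x)$. By (6), $p_t(a\mid x)\le r_a+\varepsilon$. Label the arms so that $r_1\le1/2$, and put
$$\ell=\frac\eta{r_1},\qquad\beta=\frac1\ell\ln\frac{e^\ell-1}\ell.$$
Here $\ell\beta=\ln\mathbb Ee^{\ell X}$ for $X$ uniform on $[0,1]$. Jensen's inequality and Hoeffding's lemma give $1/2\le\beta\le\min\{1,1/2+\ell/8\}$.

Draw $a\sim r$ and set
$$D=\begin{cases}\eta\,(g(1)-\beta)/r_1,&a=1,\\-\eta\,(g(0)-\beta)/r_0,&a=0.\end{cases}$$
Then $\mathbb ED=\eta(g(1)-g(0))$. Let $e_y=\exp((y-r_1)D)$. Choosing $y$ with $e_y\ge e_{1-y}$, update
$$w\leftarrow e_{1-y}\,w+(e_y-e_{1-y})\,w_{x,y}.$$
This multiplies $f(\omega)$ by $e_{x(\omega)}$. Thus the expected increase of $\ln f(\omega)$ is $\eta$ times the expected regret to $\omega$.

The potential $\Psi(w)$ is multiplied by at most $r_0e_0+r_1e_1+\varepsilon|e_1-e_0|$. Since $r_0\ge1/2$, its logarithm increases by at most
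$$\psi(D)+2\varepsilon|e^D-1|,\qquad\text{where}\quad\psi(D)=\ln(r_0+r_1e^D)-r_1D.$$

If $a=0$, then $|D|\le2\eta$. If $a=1$, then $D\in[D_-,D_+]=[-\ell\beta,\ell(1-\beta)]$. This interval contains zero, and
$$e^{D_+}-e^{D_-}=D_+-D_-=\ell.\tag{17}$$
Hence $\mathbb E|e^D-1|=O(\eta)$. The bound $\psi''(s)\le r_0r_1e^{|s|}$ gives $\psi(D)\le\frac12r_0r_1D^2e^{|D|}$. We claim that
$$\mathbb E\psi(D)\le\eta^2/8+O(\eta^{5/2}).\tag{18}$$

- *Case $r_1\ge\sqrt\eta$.* Here $|D|=O(\sqrt\eta)$ and $|g(a)-\beta|\le1/2+O(\sqrt\eta)$. Thus $\mathbb ED^2\le(1+O(\sqrt\eta))\eta^2/(4r_0r_1)$, which proves (18).
- *Case $r_1<\sqrt\eta$.* Arm 0 contributes $O(\eta^{5/2})$. For arm 1, use $\psi(D)\le r_1(e^D-1-D)$. By (17), the convex function $e^D-1-D$ takes the same value at $D_-$ and $D_+$. Let $Y\in\{D_-,D_+\}$ be random with $\mathbb Ee^Y=1$. That common value equals $-\mathbb EY$, which is at most $\ell^2/8$ by Hoeffding's lemma. Arm 1 therefore contributes at most $r_1^2\ell^2/8=\eta^2/8$.

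Since $f(\omega)\le\Psi(w)$, summing over the rounds gives
$$\bar R_T\le\frac{\Lambda(\varepsilon)}\eta+\frac{\eta T}8+O\big((\eta^{3/2}+\varepsilon)T\big).$$
With $\varepsilon=\varepsilon_-$ and $\eta=2\alpha$, Lemma 2 shows that this is $(\frac12+o(1))\,\mathcal C_T$. The last assertion of Theorem D follows from the asymptotics of $\mathcal C_T$ in the proof of Theorem B. ∎
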